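# Switching Coordination Games on Multiplex Networks: Exact Exponents and the Critical Degree Mismatch for Damped Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents who move gradually toward their best responses in a coordination game while the active layer of a multiplex network switches. The layers are weighted and undirected, their second eigenvalues are at most $\rho<1$, and their weighted degrees lie within a factor $\kappa$ of a common profile. For the uniform profile and every $(\rho,\kappa)$, one exponent $\beta(\rho,\kappa)$ governs the worst case. The largest consensus time over periodic schedules of bounded period is $N^{\max\{\beta,0\}+o(1)}$, and the largest influence of a single agent is $N^{\min\{\beta,0\}+o(1)}$. The exponent changes sign at a critical mismatch $\kappa_c(\rho)$, which we find in closed form. Below it, every schedule on any number of layers reaches consensus in time $O(\log N)$, and individual influence vanishes. Above it, cycling through a number of layers independent of $N$ can make consensus polynomially slow and give one agent constant influence. The results concern the continuous best-response flow. The upper and lower bounds extend to synchronous updates with a sufficiently small step size that is independent of $N$.

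## I. Introduction

People divide their attention among several networks, and a person who is prominent on one may be marginal on another. Even if each network would bring its users to agreement quickly, alternating among them need not.

Shiu and Naghizadeh [1] model this situation as a coordination game on a multiplex network, building on [2], [3]. For $k$ steps with transition matrix $A$ followed by one step with $B$, they bound the convergence factor per cycle by
$$
\rho_2(B)\,\rho_2(A)^k\,\max_i\frac{d_i^{(1)}}{d_i^{(2)}}\,\max_i\frac{d_i^{(2)}}{d_i^{(1)}}. \tag{1}
$$
Here $\rho_2$ is the second largest eigenvalue modulus (SLEM) and $d^{(1)},d^{(2)}$ are the weighted degrees. They identify degree alignment as the main determinant of the speed of consensus.

This raises two questions. How much misalignment can well-connected layers tolerate? What happens beyond that point? Estimates like (1) pay for a change of norm at each switch, so they say little when switches are frequent. We answer both questions for agents who adjust their opinions gradually. The undamped update of [1], which can oscillate forever, is not covered.

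**The Main Takeaways.** Fix a bound $\rho$ on the second eigenvalues and a bound $\kappa$ on the degree mismatch. For this summary, take the common degree profile to be uniform.

1. *There is a phase transition, at an explicit value $\kappa_c(\rho)$.* If $\kappa<\kappa_c$, disagreement decays at a rate independent of the population size, the number of layers and the schedule. If $\kappa>\kappa_c$, a periodic schedule can take polynomial time.
2. *The same value is the threshold for the wisdom of crowds* [4]. Below it, small groups have small influence. Above it, one agent can retain a constant share.
3. *The worst-case exponents are exact on both sides.* The exponent of influence below the threshold and the exponent of consensus time above it are the same function $\beta(\rho,\kappa)$.

The exact time exponent is for schedules of bounded period. For arbitrary schedules above the threshold we prove a polynomial upper bound. The extremal networks are weighted and dense, and they may need more than two layers. When $\rho\to1$ with $\log\kappa$ of order $\sqrt{1-\rho}$, two layers attain the threshold asymptotically.

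**Related Work.** Lazy averaging and lazy random walks on changing connected graphs converge in polynomial time when degrees are fixed, and can be exponentially slow otherwise [5]–[7]. Sauerwald and Zanetti also exhibit changing bounded-degree expanders on which a walk remains far from uniform [7, Prop. 5.4].

The closest general theory is that of Saloff-Coste and Zúñiga [8], [9]. They ask what can be deduced about a time-inhomogeneous chain whose kernels have comparable stationary measures; see [8, Remark 1.9]. Their general bounds assume *$c$-stability*, a condition on the unknown evolving laws. An example of Huang on the path, restated in [10, Thm. 1.4], shows that comparability does not prevent exponential slowdown. Other positive results assume monotone or slowly varying vertex weights [10], [11]. Our upper bounds use only the gap and comparability.

Drift caused by oscillating weights appears in [9], [11], [12], and traps in mixtures of reversible chains appear in [13]. Our construction uses that mechanism and optimizes it exactly by convex duality. The upper bounds use edgewise inequalities of Stroock–Varopoulos type, including orders below one as in [14], and the two-norm argument of Hairer and Mattingly [15].

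## II. Preliminaries: Multiplex Coordination Games

*a) The model.* A layer is a symmetric nonnegative matrix $W=(w_{ij})$ on $N\ge2$ agents, with degrees $d_i=\sum_jw_{ij}>0$ and transition matrix $A_{ij}=w_{ij}/d_i$. Rescaling $W$ does not change $A$.

Fix $\rho\in(0,1)$ and $\kappa>1$. A finite collection of layers is a **$(\rho,\kappa)$-multiplex with profile $\pi$** if $\pi$ is a positive probability vector and each layer, after rescaling, satisfies
$$
\lambda_2(A)\le\rho,\qquad h_i:=d_i/\pi_i\in[1,\kappa]\quad\text{for all }i.
$$
Put $M=1/\min_i\pi_i$, so that $M=N$ for the uniform profile. For two layers and the best choice of profile, $\kappa^2$ is the product of the two degree ratios in (1).

*b) Opinion dynamics.* A schedule is a piecewise constant choice $t\mapsto A_t$ of layer. On the active layer, agent $i$ has cost $\frac12\sum_jw_{ij}(x_i-x_j)^2$ and best response $(A_tx)_i$. We study the flow
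$$
\dot x(t)=(A_t-I)x(t) \tag{2}
$$
and its synchronous version with step size $\eta$,
$$
x(t+\eta)=(1-\eta)x(t)+\eta A_tx(t),\qquad t\in\eta\mathbb N. \tag{3}
$$
The update in [1] has $\eta=1$. Statements refer to (2) unless (3) is named.

*c) Consensus.* Write $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The consensus time $T$ is the first time at which $\operatorname{osc}x(t)\le\frac12$ for every $x(0)\in[0,1]^N$. Since the layers are connected, all opinions converge to $\sum_i\mu_ix_i(0)$ for a probability vector $\mu$. We call $\mu_i$ the *influence* of agent $i$.

*d) Analyzing convergence.* Write $\pi(v)=\sum_i\pi_iv_i$ and $\|v\|_s=\pi(|v|^s)^{1/s}$. The spectral assumption and $\pi\le d\le\kappa\pi$ give
$$
\sum_{i,j}w_{ij}v_iv_j\le\rho\sum_id_iv_i^2+\kappa^2\pi(v)^2\qquad(v\ge0), \tag{4}
$$
$$
\tfrac12\sum_{i,j}w_{ij}(v_i-v_j)^2\ge(1-\rho)\operatorname{Var}_\pi(v). \tag{5}
$$
Inequality (5) is preserved by convex combinations of layers. Thus the *merged* model of [1] always has spectral gap at least $(1-\rho)/\kappa$ and influences at most $\kappa\pi_i$. The transition below is caused by switching.

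Throughout, $c$ and $C$ are positive constants that depend only on $\rho$, $\kappa$ and the exponent $b$ under discussion.

## III. Switching Layers Opinion Dynamics

### A. The Critical Exponent

For $b>-1$ and $r>0$, let $g_b(r)=(r^b-1)/b$, with $g_0(r)=\log r$. A *link* is a tuple $e=(h,y;h',y')$ with $h,h'\in\{1,\kappa\}$ and $y,y'>0$. Its *ends* are $(h,y)$ and $(h',y')$. An end is *light* if $h=1$ and *heavy* if $h=\kappa$. Define
$$
D_b(e)=\frac yh\,g_b\!\Big(\frac y{y'}\Big)+\frac{y'}{h'}\,g_b\!\Big(\frac{y'}y\Big),
$$
$$
R_e(\psi)=\rho\,(\psi_h^2\,y+\psi_{h'}^2\,y')-2\psi_h\psi_{h'}\sqrt{yy'}.
$$
Call $b$ **admissible** if there are two numbers $\psi_1,\psi_\kappa\ge0$ such that
$$
D_b(e)\ge R_e(\psi)\quad\text{for every link }e. \tag{6}
$$
By homogeneity, (6) consists of three inequalities in the single variable $y/y'$. It involves no network. Set
$$
\beta(\rho,\kappa)=\inf\{b>-1:\ b\text{ is admissible}\}.
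$$
The formula $g_b(r)=\int_0^{\log r}e^{bx}dx$ shows that $g_b(r)$ is strictly increasing in $b$ when $r\ne1$. Hence every $b>\beta$ is admissible. Appendix D shows that $\beta<\infty$.

### B. Convergence Rate and Stability of Influence

**Theorem III.1.** *Let $b>\beta(\rho,\kappa)$, and consider any $(\rho,\kappa)$-multiplex.*

*(a) If $b<0$, then for every schedule and every set $S$ of agents,*
$$
\operatorname{osc}x(t)\le CM^{|b|}e^{-ct}\operatorname{osc}x(0),\qquad \mu(S)\le C\,\pi(S)^{|b|}.
$$

*(b) If $b>0$, then every periodic schedule of period at most $p$ satisfies*
$$
T\le C_p\,M^b\log^2(2M),
$$
*where $C_p$ also depends on $p$. Every schedule, periodic or not, satisfies $T\le CM^C$.*

*Proof sketch.* Let $f$ be the density of the dual random walk and $s=1/(1+b)$. The derivative of $\pi(f^s)$ is a multiple of a sum of terms $D_b$, one for each edge. Condition (6) replaces them by a quadratic form controlled by (4). For $b<0$ this bounds the concentration of the walk. For $b>0$ it forces mass of order $M^{-b}$ to spread over a constant fraction of the population. Appendix A gives the full proof.

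### C. Extremal Networks

**Theorem III.2.** *Let $-1<b<\beta(\rho,\kappa)$. There is $m=m(\rho,\kappa,b)$ such that, for all large $N$, some $m$-layer $(\rho,\kappa)$-multiplex with uniform profile and some cyclic schedule of period at most $1$ satisfy*
$$
T\ge cN^{\max\{b,0\}},\qquad \max_i\mu_i\ge cN^{\min\{b,0\}}.
$$
*The layers have no self-loops, and each has SLEM at most $\rho$.*

*Proof sketch.* If (6) is infeasible, separation gives a finite list of links with $\sum D_b<0$ and $\sum R_e$ positive definite. We repeat this list across groups of geometrically increasing size. The second property gives each layer its spectral gap. Rotating the heavy and light roles turns the first property into a drift inequality. See Appendix B.

**Corollary III.1.** *Fix $\rho$ and $\kappa$. Take suprema over all $(\rho,\kappa)$-multiplexes on $N$ agents with uniform profile, and all periodic schedules of period at most $1$. Then*
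$$
\sup T=N^{\max\{\beta,0\}+o(1)},\qquad \sup\max_i\mu_i=N^{\min\{\beta,0\}+o(1)}.
$$
*The second identity also holds over all schedules.*

This follows by letting $b\to\beta$ in the two theorems and using the trivial bounds $T\ge\frac14$ and $1/N\le\max_i\mu_i\le1$.

*Intuitive interpretation.* Expansion spreads influence toward larger groups, while changing degrees can pump it toward smaller ones. The exponent $\beta$ measures the balance. When $\beta>0$ the pump wins, and two small groups can sustain different opinions for a long time.

## IV. The Critical Degree Mismatch

### A. A Closed Form

For $z>0$, put
$$
k(z)=1+z\coth z,\qquad J(z)=\cosh z+\frac z{\sinh z}.
$$

**Theorem IV.1.** *Given $\rho\in(0,1)$, let $z,\omega>0$ be the unique solutions of*
$$
\frac{k(z)}{J(z)}=\rho,\qquad \sinh^2\omega=\frac{k(z)}2\,(\rho^{-2}-1),
$$
*and set*
$$
\kappa_c(\rho)=\exp\big(2\omega+1-e^{-2\omega}\big). \tag{7}
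$$
*Then $\beta(\rho,\kappa)$ is negative for $\kappa<\kappa_c$, zero for $\kappa=\kappa_c$, and positive for $\kappa>\kappa_c$.*

*Proof sketch.* At $b=0$ and $\kappa=\kappa_c$ we solve (6) explicitly. Equality holds on one heavy–heavy link and one heavy–light link, and these two links rule out any improvement. See Appendix C.

*Intuitive interpretation.* The critical configuration has a core and a periphery. Heavy agents communicate across scales, and light agents listen only to heavy agents in smaller groups. Each switch changes who belongs to the core.

**Example IV.1.** Formula (7) gives the following rounded values.

| $\rho$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| $\kappa_c(\rho)$ | 62.2 | 5.46 | 1.74 | 1.19 |

Under the flow, layers with spectral gap $0.01$ therefore tolerate a degree mismatch of 70%. For undamped alternation with both SLEMs equal to $\rho$, the bound (1) is informative only when $\kappa<1/\rho$, a mismatch of about 1% in this case.

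### B. Small Spectral Gaps and Two Layers

As $\rho\to1$ we have $z\to0$ and $k(z)\to2$, so $\log\kappa_c\sim\sqrt{32(1-\rho)}$. On this scale the exponent is asymptotically linear.

**Proposition IV.1.** *Fix $r>\frac12$, and let $\rho\to1$ with $\log\kappa=r\sqrt{32(1-\rho)}$. Then $\beta(\rho,\kappa)\to r-1$. For each fixed $b\in(-\frac12,r-1)$ and all $\rho$ close enough to $1$, Theorem III.2 holds with $m=2$ layers.*

### C. Synchronous Updates

**Proposition IV.2.** *Fix $\rho,\kappa,b$ as in Theorem III.1 or Theorem III.2. There is $\eta_0(\rho,\kappa,b)>0$ such that the same theorem holds for (3) whenever $0<\eta\le\eta_0$, with constants independent of $\eta$.*

The number of updates needed for consensus is then $T/\eta$. The admissible step size does not shrink as the population grows.

## V. Conclusion

For gradually adjusting agents, degree alignment controls switching through a sharp threshold. Below $\kappa_c(\rho)$, fast consensus and dispersed influence survive every schedule. Above it, both can fail, and $\beta(\rho,\kappa)$ gives the exact polynomial cost for schedules of bounded period.

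Three quantities remain undetermined: the exact time exponent for aperiodic schedules, the exact threshold for a prescribed number of layers, and the threshold at a prescribed step size $\eta$.

## Appendix

### A. Proof of Theorem III.1

Over any time interval, (2) multiplies opinions by a stochastic matrix $\Phi$. Row $i$ of $\Phi$ is the law of a walk from $i$ that jumps at rate one and meets the layers in reverse order. Its density $f$ with respect to $\pi$ solves
$$
\pi_i\dot f_i=\sum_jw_{ij}\Big(\frac{f_j}{h_j}-\frac{f_i}{h_i}\Big), \tag{8}
$$
where $w$ and $h$ belong to the current layer.

Equation (8) preserves order and $\pi(f)$, and it does not increase $\|f\|_1$. A nonzero nonnegative solution is positive for $t>0$ and satisfies $f(t+u)\ge e^{-u}f(t)$.

The *overlap* of two densities is $\pi(\min\{f,f'\})$. We use Dobrushin's inequality: if every two rows of $\Phi$ have overlap at least $\varepsilon$, then $\operatorname{osc}(\Phi x)\le(1-\varepsilon)\operatorname{osc}x$.

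We first extend (6) to intermediate degrees. For $h\in[1,\kappa]$, let $H\in\{1,\kappa\}$ be random with $\mathbb E[1/H]=1/h$. Set $\psi_h=\mathbb E\psi_H$ and $\sigma_h=\operatorname{Var}\psi_H$. Since $D_b$ is linear in $(1/h,1/h')$, averaging (6) over independent choices at the two ends gives
$$
D_b(e)\ge R_e(\psi)+\rho(\sigma_hy+\sigma_{h'}y')\qquad(h,h'\in[1,\kappa]). \tag{9}
$$

**Lemma A.1.** *Let $b>\beta$, $b\ne0$ and $s=1/(1+b)$. Positive solutions of (8) satisfy*
$$
\frac1b\,\frac d{dt}\pi(f^s)\ge c\,\pi(f^s)-C\,\pi(f^{s/2})^2. \tag{10}
$$

*Proof.* Choose $a\in(\beta,b)$ and a solution $\psi$ of (6) for $a$. Put $\rho'=(1+\rho)/2$. We claim that, for some $\varepsilon>0$,
$$
D_b(e)\ge R_e(\psi)+\varepsilon\big[\rho'(y+y')-2\sqrt{yy'}\,\big]\qquad(h,h'\in[1,\kappa]). \tag{11}
$$
Assume $y\ge y'$. There is $r_0>1$ such that the bracket is nonpositive when $y/y'\le r_0$. When $y/y'>r_0$, the bracket is at most $2y$, while
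$$
D_b(e)-D_a(e)\ge\frac y\kappa\,(g_b-g_a)(r_0),
$$
because $g_b-g_a$ is nonnegative and increases on $[1,\infty)$. So (11) follows from (9) for $a$.

Now let $y_i=f_i^s$. By (8) and the symmetry of $w$,
$$
\frac d{dt}\pi(f^s)=s\sum_{i,j}w_{ij}\frac{f_i}{h_i}\big(f_j^{s-1}-f_i^{s-1}\big)=\frac{sb}2\sum_{i,j}w_{ij}D_b(h_i,y_i;h_j,y_j).
$$
Insert (11), and apply (4) to $v_i=\psi_{h_i}\sqrt{y_i}$ and to $\sqrt y$. This gives
$$
\frac1{sb}\frac d{dt}\pi(y)\ge\varepsilon(\rho'-\rho)\pi(y)-\kappa^2\big(\max_h\psi_h^2+\varepsilon\big)\pi(\sqrt y)^2.\qquad\blacksquare
$$

**Lemma A.2.** *For each $\theta>0$ there are $t_0,c_0>0$, depending only on $\theta,\rho,\kappa$, with the following property. If two nonnegative solutions of (8) each start at least $\varepsilon$ on some set of $\pi$-measure at least $\theta$, then their overlap is at least $c_0\varepsilon$ at all times $t\ge t_0$.*

*Proof.* Suppose $f(0)\ge\varepsilon\mathbf 1_S$, and solve
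$$
\pi_i\dot v_i=\kappa^{-1}\sum_jw_{ij}(v_j-v_i),\qquad v(0)=\mathbf 1_S.
$$
The function $u=e^tf$ solves $\pi_i\dot u_i=\sum_jw_{ij}u_j/h_j$. Its coefficients dominate those of the equation for $v$ entrywise, so $f(t)\ge\varepsilon e^{-t}v(t)$.

By (5), $\|v(t)-\pi(S)\|_2\le e^{-(1-\rho)t/\kappa}$. The two solutions therefore have overlap at least
$$
\varepsilon e^{-t}\big(\theta-2e^{-(1-\rho)t/\kappa}\big).
$$
Choose $t_0$ so that the last factor is $\theta/2$. The overlap cannot decrease afterward, since both solutions dominate the solution started from their minimum. $\blacksquare$

**Proof of part (a).** Here $s>1$. If $f\ge0$ and $\pi(f)=1$, the Markov and Cauchy–Schwarz inequalities give
$$
\pi(f^{s/2})\le K^{s/2}+K^{-1/2}\pi(f^s)^{1/2}\qquad(K>0).
$$
Taking $K$ large in (10) yields $\frac d{dt}\pi(f^s)\le-c\,\pi(f^s)+C$. By homogeneity and comparison with the solution started from $|f(0)|$, every signed solution satisfies
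$$
\|f(t)\|_s\le e^{-ct}\|f(0)\|_s+C_1\|f(0)\|_1. \tag{12}
$$
Apply this to a row of $\Phi$ over $[0,t]$ and let $t\to\infty$. We get $\|\mu/\pi\|_s\le C_1$. Since $1-1/s=|b|$, Hölder's inequality gives $\mu(S)\le C_1\pi(S)^{|b|}$.

Next let $f=f(0)$ be nonzero with $\pi(f)=0$. We consider two cases.

*Case 1: $\|f\|_s\le4C_1\|f\|_1$.* The parts $f^\pm$ have mass $\|f\|_1/2$ each. The sets $S^\pm=\{f^\pm\ge\|f\|_1/4\}$ satisfy
$$
\|f\|_1/4\le\pi(f^\pm\mathbf 1_{S^\pm})\le4C_1\|f\|_1\,\pi(S^\pm)^{|b|}.
$$
Their measures are thus bounded below. Lemma A.2 gives constants $t_0,c_1$ with $\|f(t)\|_1\le(1-c_1)\|f\|_1$ for $t\ge t_0$. Fix $t_1\ge t_0$ with $e^{-ct_1}\le\frac12$.

*Case 2: $\|f\|_s>4C_1\|f\|_1$.* Then (12) gives $\|f(t_1)\|_s\le\frac34\|f\|_s$.

Define $\|f\|_*=\|f\|_1+\frac{c_1}{2C_1}\|f\|_s$. In Case 1, (12) gives
$$
\|f(t_1)\|_*\le\Big(1-\frac{c_1}2\Big)\|f\|_1+\frac12\cdot\frac{c_1}{2C_1}\|f\|_s.
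$$
In Case 2, the norm $\|\cdot\|_*$ drops by at least $\frac{c_1}{8C_1}\|f\|_s$, and $\|f\|_s\ge\|f\|_1$. In both cases it contracts by a fixed factor in time $t_1$.

Iterating gives $\|f(t)\|_1\le Ce^{-ct}\|f\|_s$. The difference of two point-mass densities has $\|f\|_s\le2M^{|b|}$. Dobrushin's inequality completes the proof. $\blacksquare$

**Proof of part (b).** Here $s<1$. We first prove an arrival property.

> There are $\theta,c>0$ and an integer $L\le C\log(2M)$ such that every nonnegative solution of mass in $[\frac12,1]$ satisfies $\pi\{f(t)\ge cM^{-b}\}\ge\theta$ at some time $t\le L$.

Let $Y=\pi(f^s)=\sum_i\pi_i^{1-s}(\pi_if_i)^s$. At all times, $\frac12M^{s-1}\le Y\le1$. By (10) there is $c'>0$ such that $\dot Y\ge c'Y$ whenever $\pi(f^{s/2})^2<c'Y$. Hence $\pi(f^{s/2})^2\ge c'Y$ at some time $t\le C\log(2M)$.

At that time, the Paley–Zygmund inequality shows that $f^s\ge c'Y/4$ on a set of measure at least $c'/4$. Since $(s-1)/s=-b$, the arrival property follows.

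*Arbitrary schedules.* At time $L$, each walk has density at least $ce^{-L}M^{-b}$ on a set of measure at least $\theta$. By Lemma A.2, every interval of length $L+t_0$ contracts oscillation by a factor $1-cM^{-C}$. This gives the polynomial bound.

*Periodic schedules.* We remove the loss $e^{-L}$ by synchronizing the arrivals. Assume $p\ge1$, and replace the period by a multiple lying in $[p,2p]$. Let $P$ be the matrix of one period.

Since $P_{ii}\ge e^{-2p}$, we have $P=e^{-2p}I+(1-e^{-2p})P'$ with $P'$ stochastic. Thus $P^j$ is a binomial mixture of powers of $P'$. Binomial laws with $j$ and $j+1$ trials differ by $O_p(j^{-1/2})$ in total variation. Therefore, for every probability vector $\nu$,
$$
\sum_i|(\nu P^{j+1}-\nu P^j)_i|\le C_p\,j^{-1/2}.
$$
For $j=\lceil4C_p^2L^2\rceil$, the entrywise minimum $\nu^*=\min_{0\le l\le L}\nu P^{j+l}$ has mass at least $\frac12$.

Apply the arrival property to $\nu^*$, and wait until the end of the current period, losing a factor at most $e^{2p}$. For some $l\le L$, the measure $\nu^*P^l$ then has density at least $ce^{-2p}M^{-b}$ on a set of measure at least $\theta$. The same is true of
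$$
\nu P^{j+L}=(\nu P^{j+L-l})P^l\ge\nu^*P^l.
$$
The index $j+L$ does not depend on $\nu$. By Lemma A.2, every block of $O_p(L^2)$ periods contracts oscillation by a factor $1-c_pM^{-b}$, for some $c_p>0$. Iteration proves the bound. $\blacksquare$

### B. Proof of Theorem III.2

**Step 1: a finite obstruction.** View $R_e$ as a symmetric $2\times2$ matrix indexed by the types light and heavy. We claim that some finite list of links satisfies
$$
\sum_eD_b(e)<0,\qquad \sum_eR_e\succ0. \tag{13}
$$
By homogeneity, the finite sums of pairs $(D_b(e),R_e)$ form a convex cone. Suppose it misses the open convex cone $\{D<0,\ R\succ0\}$. Separation gives $\lambda\ge0$ and $Z\succeq0$, not both zero, with $\lambda D_b(e)\ge\operatorname{tr}(ZR_e)$ for every $e$.

If $\lambda=0$, links with $h=h'$ and $y/y'$ large force $Z_{hh}=0$ for both types, so $Z=0$. We may therefore take $\lambda=1$. Put $\psi_h=\sqrt{Z_{hh}}$. Since $Z_{hh'}\le\psi_h\psi_{h'}$, this $\psi$ solves (6), contradicting $b<\beta$.

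Because (13) is strict, it persists if we lower the heavy value slightly to $\kappa'\in(1,\kappa)$. For $h\in\{1,\kappa'\}$, define
$$
\alpha_h=\frac1h\sum_{\text{ends }(h,y)}y,\qquad \alpha=\alpha_1+\alpha_{\kappa'}.
$$
Both $\alpha_h$ are positive by (13). The ratio $\alpha_{\kappa'}/\alpha$ is strictly monotone in $\kappa'$, so we can choose $\kappa'$ such that
$$
\alpha_{\kappa'}/\alpha=j/m\quad\text{for integers }0<j<m. \tag{14}
$$
The rest of the proof uses only (13), (14) and $1<\kappa'<\kappa$.

Take $q>1$ close to $1$. Round all values $y,y'$ to powers of $q$, and readjust $\kappa'$ to retain (14). For $q$ close enough to $1$, the strict inequalities persist. Let $Q$ be the largest ratio between the two values of a link. Then $Q>1$, since $\sum_eD_b(e)\ne0$.

**Step 2: infinite layers.** Form a graph on *classes* $(r,h)$, with level $r\in q^{\mathbb Z}$ and type $h\in\{1,\kappa'\}$. For each listed link and each $r\in q^{\mathbb Z}$, join $(r/y,h)$ to $(r/y',h')$ with weight $r$. If these classes coincide, add $2r$ to the diagonal entry. Class $(r,h)$ has degree $h\alpha_hr$.

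For $v\in\ell^2(d)$, put $\psi_h^2=\sum_rr\,v(r,h)^2$. By Cauchy–Schwarz and (13),
$$
|v^{\mathsf T}Wv|\le2\sum_e\psi_h\psi_{h'}\sqrt{yy'}\le\rho\sum_hh\alpha_h\psi_h^2=\rho\sum d\,v^2. \tag{15}
$$

Give each level $r$ a set of $m$ *cells*, indexed by $\mathbb Z_m$, each of *mass* $\alpha r/m$. In layer $\ell\in\mathbb Z_m$, cells $\ell+1,\dots,\ell+j$ form the heavy class and the others form the light class. Divide each class weight equally among the corresponding ordered pairs of cells.

By (14), a cell of type $h$ has degree $h$ times its mass. Inequality (15) persists by Jensen's inequality. Each cell has type $h$ in exactly $m\alpha_h/\alpha$ layers.

**Step 3: finite layers.** Merge all cells of level at most $1$ into one *root* cell, adding their weights and masses, and assign it level $1$. Its mass is finite. Delete all levels above a large $\Lambda\in q^{\mathbb Z}$, and take two disjoint copies of the result.

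In each layer, let $W_0$ be the resulting matrix and let $d$ be the degrees *before* deletion. Merging and deletion only restrict the test functions, so (15) holds for $W_0$ and $d$.

The vector $\zeta=d-W_0\mathbf 1$ is nonnegative and supported on levels above $\Lambda':=\Lambda/Q$. It is nonzero by (15). Set
$$
W=W_0+\frac{\zeta\zeta^{\mathsf T}}{\mathbf 1^{\mathsf T}\zeta}.
$$
This matrix has degrees $d$. The added term is positive semidefinite of rank one. By interlacing, all eigenvalues of the transition matrix except the top one lie in $[-\rho,\rho]$.

**Step 4: agents.** Fix a large constant $K$. The total mass is $2\alpha\Lambda/(1-q^{-1})$. Choose $\Lambda$ so that $K':=N/(\text{total mass})$ lies in $[K,qK)$. Then $\Lambda$ is of order $N$.

Give each cell $K'$ times its mass in agents, rounding up or down so that the total is $N$. Divide each cell weight equally among the corresponding ordered pairs of *distinct* agents.

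For large $K$, all degrees lie within a factor $\kappa$ of each other, because $\kappa'<\kappa$. The new eigenvalues come from functions that sum to zero within a cell. For a cell of $n$ agents they lie in $[-1/(n-1),0]$. So for large $K$ we have a $(\rho,\kappa)$-multiplex with uniform profile, no self-loops and SLEMs at most $\rho$.

**Step 5: drift.** For an agent of level $r$, let $\bar r=\min\{r,\Lambda'\}$ in the first copy and $\bar r=\Lambda'$ in the second. Put $V=g_b(\bar r)$. In the first copy, let $U$ be the set of agents with $r<\Lambda'$, and let $B$ be the set with $r\le Q$. The size of $B$ is bounded independently of $N$.

Across any edge, $\bar r$ changes by a factor at most $Q$. Hence the transition matrix $A_\ell$ of layer $\ell$ satisfies
$$
|(A_\ell-I)V|\le C\bar r^{\,b},\qquad A_\ell\,\bar r^{\,b}\le C\bar r^{\,b}. \tag{16}
$$
From an agent of $U\setminus B$ with current type $h$, the walk uses an end $(h,y)$ with probability $y/(h\alpha_h)$ and moves to level $ry/y'$. Since $g_b(ry/y')-g_b(r)=r^bg_b(y/y')$,
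$$
\sum_\ell(A_\ell-I)V\le\frac m\alpha\,r^b\sum_eD_b(e)\le-c\,r^b\qquad\text{on }U\setminus B.
$$

Visit the layers cyclically for time $\tau$ each, and let $P$ be the matrix of one cycle. Expanding the exponentials and using (16) gives
$$
\Big|PV-V-\tau\sum_\ell(A_\ell-I)V\Big|\le C\tau^2\bar r^{\,b}.
$$
Outside $U$ the function $V$ takes its maximum value, so $PV\le V$ there. Fix $\tau\le1/(2m)$ small, independently of $N$. Then
$$
PV-V\le C\,\mathbf 1_B-c\,\bar r^{\,b}\,\mathbf 1_U. \tag{17}
$$

**Step 6: time.** For $b\le0$, use $T\ge\frac14$. For $b>0$, start with opinion $0$ on the first copy and $1$ on the second, so that $x(0)\le V/g_b(\Lambda')$.

By (17), $P^lV\le V+Cl$, and $V=0$ on the first root. After $l$ cycles, opinions on that root are at most $ClN^{-b}$. By symmetry, opinions on the second root are at least $1-ClN^{-b}$. Hence $T\ge cN^b$.

**Step 7: influence.** If $b>0$, then (13) also holds with $b=0$, and we choose $\tau$ small enough for both values. So assume $b\le0$. Integrating (17) against $\mu=\mu P$ gives
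$$
\mu(B)\ge cN^b\mu(U).
$$

Some link has an end with $y<y'$, and every cell takes that end's type in some layer. Thus a walk near the top level moves down at least one level in each cycle with probability bounded below. Within a bounded number of cycles, it is below $\Lambda'$ with probability bounded below. A walk already below $\Lambda'$ stays put for that time with probability bounded below.

Stationarity and the symmetry of the two copies now give $\mu(U)\ge c$. Since $|B|\le C$, some agent has influence at least $cN^b$. $\blacksquare$

### C. Proof of Theorem IV.1

Here and in Appendix D, substitute $u=y/h$, $u'=y'/h'$ and $a_h=\psi_h\sqrt h$. Condition (6) becomes
$$
u\,g_b\!\Big(\frac{hu}{h'u'}\Big)+u'g_b\!\Big(\frac{h'u'}{hu}\Big)\ge\rho(a_h^2u+a_{h'}^2u')-2a_ha_{h'}\sqrt{uu'}. \tag{18}
$$

As a function of $\cosh t$, the quantity $t\sinh t$ has derivative $k(|t|)$, which is increasing. Its tangent lines therefore give
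$$
t\sinh t\ge k(z)\cosh t-J(z)\qquad(t\in\mathbb R,\ z>0), \tag{19}
$$
with equality at $t=\pm z$. Also $J'=k'\cosh z$, so $(k/J)'=-k'z\sinh z/J^2<0$. Thus $k/J$ decreases from $1$ to $0$, and $z,\omega$ are well defined.

Write $k=k(z)$, $J=J(z)$, $\delta=\log\kappa_c$ and
$$
E=4\sinh^2\omega=2J(\rho^{-1}-\rho).
$$

**Step 1: an elementary inequality.** We show that
$$
2k\le2k(\omega)+\delta. \tag{20}
$$
Put $x=z\coth z-1$ and $Z=\sinh^2z-z^2=J^2-k^2$. Then $\cosh2\omega-1=Z/(2+x)$.

Regard $Z$ as a function of $x$. Since $x\le z^2/3$, we have $dZ/dx=2\sinh^2z=2Z+2z^2\ge2Z+6x$. Integrating from $0$ gives
$$
Z\ge\tfrac32(e^{2x}-1-2x)\ge(2+x)\big(\cosh\tfrac32x-1\big).
$$
For the second inequality, compare coefficients of $x^j/j!$ for $j\ge2$. On the left they are $\frac32\,2^j$. On the right they are $2(\frac32)^j$ for even $j$ and $j(\frac32)^{j-1}$ for odd $j$, and both are smaller. It follows that $x\le\frac43\omega$.

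Now put $v=1-e^{-2\omega}$. Since $2\omega\ge v+v^2/2+v^3/3$,
$$
2\omega\Big(\frac1v-\frac23\Big)\ge1-\frac v6-\frac{2v^3}9\ge1-\frac v2.
$$
Hence
$$
\omega\coth\omega+\frac\delta2=\frac{2\omega}v+\frac v2\ge1+\frac43\omega\ge z\coth z,
$$
which is (20).

**Step 2: $b=0$ is admissible at $\kappa=\kappa_c$.** Take $a_\kappa^2=2J$ and $a_1=a_\kappa e^{-\omega}/\rho$. Since $k\ge2$, we have $\cosh\omega\ge1/\rho$, so $a_1\le a_\kappa$.

For equal types and $u/u'=e^{2t}$, (18) reads $2t\sinh t\ge a_h^2(\rho\cosh t-1)$. This follows from (19), $a_h^2\le2J$ and $t\sinh t\ge0$.

For unequal types, normalize the heavy value to $1$ and the light value to $e^{2t}$. The right side of (18) is then
$$
-E+(E+2k)(e^{t-\omega}-1)^2.
$$
The left side is $F(t)=(e^{2t}-1)(2t-\delta)$. By (7), $F(\omega)=-E$ and $F'(\omega)=0$. Applying (19) with $\omega$ in place of $z$ gives
$$
F(t)\ge(2k(\omega)-\delta)e^{2t}-4J(\omega)e^t+2k(\omega)+\delta.
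$$
This quadratic in $e^t$ touches $F$ at $t=\omega$, so it has value $-E$ and derivative zero there. Its constant term then identifies it as
$$
-E+(E+2k(\omega)+\delta)(e^{t-\omega}-1)^2.
$$
Now (20) gives (18).

**Step 3: $\kappa<\kappa_c$.** The two values of $\psi$ in Step 2 differ, because $\kappa_c>\rho^2e^{2\omega}$. So in (9), taken at $\kappa_c$, we have $\sigma_h>0$ for $1<h<\kappa_c$.

Choose $h_0>1$ with $h_0\kappa<\kappa_c$. Apply (9) to $h,h'\in\{h_0,h_0\kappa\}$ and multiply by $h_0$. This gives $\tilde\psi$ and $\varepsilon>0$ such that
$$
D_0(e)\ge R_e(\tilde\psi)+\varepsilon(y+y')\qquad(h,h'\in\{1,\kappa\}).
$$

For $-\frac12\le b\le0$ and $y/y'\ge r_0>1$,
$$
D_b(e)\ge y\,\big(g_b(r_0)/\kappa-2\big),\qquad R_e(\tilde\psi)\le2y\max_h\tilde\psi_h^2.
$$
Choose $r_0$ large and then $b<0$ close to zero. Then (6) holds whenever the ratio of the two values is at least $r_0$. For smaller ratios it holds because $D_b/(y+y')\to D_0/(y+y')$ uniformly. Hence $\beta<0$.

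**Step 4: $\kappa\ge\kappa_c$.** Suppose $b$ is admissible. Apply (18) to the heavy–heavy link with $u/u'=e^{2z}$. Since $\rho\cosh z-1=z\sinh z/J>0$, we get $a_\kappa^2\le2J$ if $b\le0$, and $a_\kappa^2\le2J+o(1)$ as $b\downarrow0$.

Let $e^*$ be the link with heavy value $u=1$ and light value $u'=e^{2\omega}$. Minimizing the right side of (18) over $a_1$ gives
$$
D_b(e^*)\ge-a_\kappa^2(\rho^{-1}-\rho).
$$
On the other hand, $D_0(e^*)=(e^{2\omega}-1)(2\omega-\log\kappa)$.

If $\kappa=\kappa_c$ and $b<0$, then $D_b(e^*)<D_0(e^*)=-E$, a contradiction. With Step 2, this gives $\beta=0$. If $\kappa>\kappa_c$, then $D_0(e^*)<-E$, which gives a contradiction for all small $b>0$. Hence $\beta>0$. $\blacksquare$

### D. Proof of Proposition IV.1 and Finiteness of $\beta$

**Upper bound.** Let $b>-\frac12$, $b\ne0$ and $n=1+2b$. For $u/u'=e^{2t}$, put $\xi=t+\frac bn\log(h/h')$. Then
$$
D_b=2\sqrt{uu'}\;\frac{\cosh n\xi-\cosh t}b. \tag{21}
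$$
Set $K_h=n^2(h/\kappa)^{2b/n}$ and $K=\sqrt{K_hK_{h'}}$. Power series and the inequality $(n^2-K)/b\ge0$ give
$$
\frac{\cosh n\xi-1}b\ge\frac{n^2}b(\cosh\xi-1)\ge\frac Kb(\cosh\xi-1).
$$
Since $2K\cosh\xi=K_he^t+K_{h'}e^{-t}$, it follows that
$$
D_b\ge\frac{K_h-1}b\,u+\frac{K_{h'}-1}b\,u'-2\,\frac{K-1}b\sqrt{uu'}.
$$
Thus $a_h^2=(K_h-1)/(b\rho)$ solves (18), provided that
$$
(K_1-1)(K_\kappa-1)\ge\rho^2\big(\sqrt{K_1K_\kappa}-1\big)^2.
$$
This condition also ensures $a_1^2\ge0$, since $(K_\kappa-1)/b>0$. It is equivalent to
$$
n\,\big|1-\kappa^{-b/n}\big|\le\sqrt{1-\rho^2}\;\big|n^2\kappa^{-b/n}-1\big|. \tag{22}
$$
For fixed $\rho$ and $\kappa$, (22) holds when $b$ is large. Hence $\beta<\infty$.

Now put $\gamma=1-\rho\to0$ with $\log\kappa=r\sqrt{32\gamma}$. The two sides of (22) are asymptotic to $|b|\,r\sqrt{32\gamma}$ and $|b|(1+b)\sqrt{32\gamma}$. Therefore $\limsup\beta\le r-1$.

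**Lower bound with two layers.** Fix $b\in(-\frac12,r-1)$. Choose $r_0<r$ and $\varepsilon>0$ with $r_0>(1+b)\sqrt{1+\varepsilon}$. Put
$$
\delta_0=r_0\sqrt{32\gamma},\qquad \kappa'=e^{\delta_0},\qquad \chi=\frac{\delta_0}{2(1+b)},\qquad \ell=\delta_0-\chi>0,\qquad t^2=\frac{4(1+\varepsilon)\gamma}\ell.
$$
Use two links, with $\kappa'$ as the heavy type:

- a link with heavy value $u=e^{-\ell}$ and light value $u'=1$;
- a heavy–heavy link with $u+u'=1-e^{-\ell}$ and $u/u'=e^{2t}$.

Then $\alpha_1=\alpha_{\kappa'}=1$, so (14) holds with $m=2$. The sum of the two quadratic forms is
$$
\rho(a_1^2+a_{\kappa'}^2)-2e^{-\ell/2}a_1a_{\kappa'}-\frac{1-e^{-\ell}}{\cosh t}\,a_{\kappa'}^2.
$$
It is positive definite exactly when $(1-e^{-\ell})(1-\rho/\cosh t)>1-\rho^2$. This holds for small $\gamma$, since the two sides are asymptotic to $2(1+\varepsilon)\gamma$ and $2\gamma$.

Taylor expansion, using (21) for the second link (or its limit if $b=0$), gives
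$$
\sum_eD_b(e)=b\chi^2-\ell\chi+2(1+b)\ell t^2+o(\gamma)=8\gamma\Big[(1+b)(1+\varepsilon)-\frac{r_0^2}{1+b}\Big]+o(\gamma)<0.
$$
So (13) holds, and Appendix B yields Theorem III.2 with two layers. Moreover, (13) contradicts (9) summed over these links, so $b$ is not admissible. Hence $\liminf\beta\ge r-1$. $\blacksquare$

### E. Proof of Proposition IV.2

Take $\eta\le\frac12$. Under (3), the dual density satisfies
$$
f_i(t+\eta)=\sum_jA_{ij}\big[(1-\eta)f_i(t)+\eta\,(h_i/h_j)f_j(t)\big].
$$

**Lemma A.1.** For $y=f^s$ and $y'=f'^{\,s}$, define
$$
\Gamma(h,y;h',y')=\frac{[(1-\eta)f+\eta(h/h')f']^s-f^s}{sb\,\eta\,h},
$$
and let $D_b^\eta$ be the sum of $\Gamma$ over the two orientations of the link. The function $x^s/b$ is concave for either sign of $b$. Jensen's inequality therefore gives
$$
\frac{\pi(f(t+\eta)^s)-\pi(f(t)^s)}{sb\,\eta}\ge\frac12\sum_{i,j}w_{ij}D_b^\eta(h_i,y_i;h_j,y_j).
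$$

It suffices to prove (11) for $D_b^\eta$, with $\rho'$ replaced by a fixed $\rho''\in(\rho,\rho')$. Normalize $y+y'=1$. The right side of (11) is then bounded, and the replacement lowers it by a positive constant.

If $s>1$, then $D_b^\eta\to D_b$ uniformly as $\eta\to0$. If $s<1$, the convergence is uniform on $\min\{y,y'\}\ge\theta$ for each $\theta>0$. In the remaining range, say $y<\theta$, concavity gives
$$
\Gamma(h,y;h',y')\ge\frac1b\Big[(1-\eta)f+\eta\frac h{h'}f'\Big]^{s-1}\Big(\frac{f'}{h'}-\frac fh\Big).
$$
This tends to $+\infty$ uniformly as $\theta,\eta\to0$, while the reverse orientation is at least $-1/(sb)$. Choosing $\theta$ and then $\eta_0$ small proves the required inequality. Zero values follow by continuity. Thus (10) holds with a difference quotient in place of the derivative.

**Lemma A.2.** Let $G$ be the generator of the symmetric equation for $v$ in that lemma. One step of the density dominates $(1-\eta)(I+\eta G)$ entrywise. The matrix $I+\eta G$ is stochastic and positive semidefinite on $\ell^2(\pi)$, with gap at least $\eta(1-\rho)/\kappa$. Since $(1-\eta)^{t/\eta}\ge e^{-2t}$, the same proof applies with $e^{-2t}$ in place of $e^{-t}$.

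**The theorems.** The rest of Appendix A uses only these two lemmas, preservation of mass and order, and the holding bound, which becomes $f(t+u)\ge e^{-2u}f(t)$. It carries over after rounding times up to multiples of $\eta$ and adjusting constants.

In Appendix B, let each layer act for the same time, a multiple of $\eta$ in $[\tau,2\tau]$. The binomial expansion of the powers of $I+\eta(A_\ell-I)$ satisfies the same error bound by (16). This gives (17) with constants independent of $\eta$, and Steps 6 and 7 are unchanged. $\blacksquare$
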